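\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\1{\mathbf{1}}
\def\be{\beta}
\def\de{\delta}
\def\De{\Delta}
\def\ep{\varepsilon}
\def\ka{\varkappa}
\def\ph{\varphi}
\def\EC{\mathcal{E}}
\def\GC{\mathcal{G}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence, cycles and equilibrium selection in the botnet defense game with fast execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Bensoussan asked whether $N$ computer owners, each using the stationary strategy
that is optimal for the current state of the network, stay near the stationary solutions of their
mean-field game of botnet defense. We answer this question when $N$ and the execution rate of
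decisions are both large, with no relation imposed between them. We allow any number of defense
systems with generic parameters, assuming that a system that cures faster transmits the infection
either equally or strictly less. The population spends almost all its time near stationary solutions
or near finitely many explicit periodic orbits, and a finite test decides whether such orbits exist.
We also compute the large deviation rate function of the infection level under the invariant
distribution, which shows which regime prevails in the long run. The expected behavior fails on an open set of parameters of the
original four-state model. There the game has exactly one pure stationary solution and it is stable,
but the population ends up oscillating at a much higher level of infection.
\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 91A16, 91A22, 60F10, 60J28, 92D30

\section{Introduction}

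The owner of a computer exposed to a botnet has to decide whether protection is worth its price.
The answer depends on how many other computers are infected and on how they are protected.
Kolokoltsov and Bensoussan \cite{KB} described this situation by a mean-field game (MFG) with four
states and found its stationary solutions when the rate $\la$ at which decisions are executed is large.
Their model has become a standard example, see \cite[Section 7.2.3]{CD}. A stationary solution is
a useful prediction only if the population finds it, and \cite{KB} ends with the following question.
Let each of $N$ players use, at every moment, the strategy that would be optimal if the current
distribution of states lasted forever. Does the resulting Markov process stay near the stationary
solutions for large $N$ and large times?

We answer this question for large $N$ and $\la$, and for any number of defense systems. Apart from a
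generic non-degeneracy condition we make one structural assumption: of two systems that the owner of an
infected computer might choose, either both transmit the infection equally, or one cures strictly faster
and transmits strictly less. Under these assumptions the process is approximated by a one-dimensional
motion along finitely many branches, with jumps between them. It stays near the stationary solutions,
from all initial states, if and only if an explicit map on a finite set has no periodic orbit
(Theorem \ref{thsettle}). Whether or not this is so, the infection level under the invariant distribution
satisfies a large deviation principle with an explicit rate function (Theorem \ref{thselect}).
In the four-state model, each of the simplifying assumptions of \cite{KB} then leads to a positive
answer (Theorem \ref{thfour}). In general the answer is negative: a cycle can be selected in preference to
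the only pure stationary solution, although that solution is stable (Theorem \ref{thexample}).

The cycles come from a feedback among the infected computers. When they drop their protection they become
more contagious. Reinfection is then more likely and a cure is worth less, which is a further reason to drop
the protection. So one level of infection may support several self-confirming kinds of behavior, and the
population remembers which one it is in, however fast the decisions are executed. The main step of the proof
is a deterministic bound, independent of $\la$, on the number of decisions that change the contagiousness of
a computer. It shows that the reduced description fails only with superexponentially small probability,
although the jump rates are discontinuous.

Mean-field games originate in \cite{LL} and \cite{HMC}. The version of the botnet model with many defense
systems was studied by Kolokoltsov and Malafeyev \cite{KM}, who constructed turnpike solutions of the
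forward-backward problem for weak contagion and special terminal costs. The work closest to our question is that
of Neumann \cite{Ne}. She considered the same myopic rule for a continuum of players with discounting, and proved
local convergence to pure equilibria and a global result for certain games with two relevant strategies.
See also \cite{Mo} for diffusions, \cite{AJ} for games with complementarities, and \cite{GG}, \cite{RS} for
the approximation of Markov chains by differential inclusions. For epidemics coupled with other behavioral
rules, convergence results can be found in \cite{TLB}, \cite{SDHS} and oscillations in \cite{JSX}, \cite{YZRC}.
As far as we know, neither the global behavior of the process of \cite{KB} nor its invariant distribution has
been determined before. We use several classical ideas: relaxation oscillations \cite{MR}, monotone best
responses \cite{MiRo}, and selection by spanning trees and birth-and-death potentials \cite{FW}, \cite{KMR},
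\cite{Yo}, \cite{Sa}.

The model is introduced in the next section, and its stationary HJB equation is solved in Section \ref{secHJB}.
Section \ref{secrelay} describes the limiting motion. In Section \ref{secfast} we show that the $N$-player
process follows this motion, and in Section \ref{secinv} we estimate its invariant distributions. The main
theorems are assembled in Section \ref{secmain}. The last section lists what remains open.

\section{The model}

There are $d$ defense systems, one of which may stand for no defense. A computer using system $i$ is either
susceptible or infected, so it has $2d$ possible states $iS$, $iI$. The state of a network of $N$ computers is the
probability vector $x=(x_{iS},x_{iI})$ of the frequencies of these states. We call $y(x)=\sum_jx_{jI}$ the
{\it level} of infection. A computer in state $iI$ recovers at rate $r_i$. A computer in state $iS$ is infected at rate
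\[
a_i(x)=h_i+\sum_j\be_{ji}x_{jI},
\]
where $h_i$ accounts for the direct attacks of the botnet herder, whose effort is constant. All $h_i$, $r_i$, $\be_{ji}$
are positive. Infections and recoveries will be called {\it epidemic events}. Their total rates are $Nb^+$ and $Nb^-$, where
\[
b^+(x)=\sum_ia_i(x)x_{iS},\qquad b^-(x)=\sum_jr_jx_{jI},
\]
and we put $b=b^+-b^-$. Per unit of time an owner pays a fee $k_i$ for system $i$ and, when infected, a loss normalized to $1$.

Each owner has an independent Poisson clock of rate $\la$, and her decision is executed when it rings.
Under a {\it strategy} $u=(u_S,u_I)$ she then moves to system $u_S$ if susceptible and to $u_I$ if infected.
If everybody uses $u$, the kinetic equation is
\begin{equation}
\label{eqkin}
\left\{
\begin{aligned}
&\dot x_{iS}=-a_i(x)x_{iS}+r_ix_{iI}+\la\big((1-y(x))\1_{i=u_S}-x_{iS}\big),\\
&\dot x_{iI}=a_i(x)x_{iS}-r_ix_{iI}+\la\big(y(x)\1_{i=u_I}-x_{iI}\big).
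\end{aligned}
\right.
\end{equation}
For frozen $x$ the optimal average cost $\mu$ is found from the stationary HJB equation
\begin{equation}
\label{eqHJB}
\left\{
\begin{aligned}
&\la\big(\min_jg(jS)-g(iS)\big)+a_i(x)(g(iI)-g(iS))+k_i=\mu,\\
&\la\big(\min_jg(jI)-g(iI)\big)+r_i(g(iS)-g(iI))+k_i+1=\mu.
\end{aligned}
\right.
\end{equation}
A strategy is {\it optimal at} $x$ if $u_S$ and $u_I$ attain the two minima. A {\it stationary solution} is a point $x$
at which the right-hand side of \eqref{eqkin} vanishes for some optimal strategy (a {\it pure} solution), or for
a convex combination of optimal strategies (a {\it mixed} solution).

The model of \cite{KB} has two systems, $U$ (unprotected) and $D$ (defended). In the notation of that paper,
$h_i=v_Hq^i_{inf}$, $r_i=q^i_{rec}$, and our fees are $0$ for $U$ and $\ka$ for $D$. Its standing assumptions are
\begin{equation}
\label{eqKB}
r_D\ge r_U,\quad h_D<h_U,\quad \be_{UD}\le\be_{UU},\quad\be_{DD}\le\be_{DU},\quad 0<\ka\le1.
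\end{equation}

Choose for each $x$, in any way, a strategy $u(x)$ optimal at $x$. The {\it myopic evolution} $X_t$ is the Markov chain
in which all $N$ players use $u(X_t)$. With $e_{i\sigma}$ the standard basis, its generator is
\[
\begin{aligned}
LF(x)={}&N\sum_ia_i(x)x_{iS}\Big[F\Big(x+\frac{e_{iI}-e_{iS}}N\Big)-F(x)\Big]\\
&+N\sum_ir_ix_{iI}\Big[F\Big(x+\frac{e_{iS}-e_{iI}}N\Big)-F(x)\Big]\\
&+\la N\sum_i\sum_{\sigma=S,I}x_{i\sigma}\Big[F\Big(x+\frac{e_{u_\sigma(x)\sigma}-e_{i\sigma}}N\Big)-F(x)\Big].
\end{aligned}
\]
This is the process proposed at the end of \cite{KB}. We write $y_t=y(X_t)$.

To state our structural assumption, put
\[
\De_0=\max_i\min_j\frac{1+k_j-k_i}{h_i+r_j},
\]
and let $J$ be the set of systems that minimize $k_j-r_jw$ for some $w\in(0,\De_0]$. We shall see that for large $\la$
infected players choose only systems from $J$.

\medskip
\noindent{\bf (G)} {\it If $j,j'\in J$ and $r_j\le r_{j'}$, then either $\be_{j'i}=\be_{ji}$ for all $i$,
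or $r_j<r_{j'}$ and $\be_{j'i}<\be_{ji}$ for all $i$.}
\medskip

We assume (G) throughout. Systems from $J$ with the same row of the matrix $\be$ form a {\it grade}. We number the
grades $1,\dots,n$ by increasing recovery rates and write $\be_{li}$ for the row of grade $l$.

The notation $N,\la\to\infty$ means $\min(N,\la)\to\infty$. All limits are uniform in the choice of $u(x)$.
The letters $c,C$ denote positive constants depending only on $h_i,r_i,\be_{ji},k_i$.

\section{Analysis of the stationary HJB equation}
\label{secHJB}

Let $(g,\mu)$ solve \eqref{eqHJB}. Put
\[
w=\min_jg(jI)-\min_jg(jS),\quad w_i=g(iI)-g(iS),\quad \ph^\la_{i\sigma}=\la\big(g(i\sigma)-\min_jg(j\sigma)\big).
\]
Then \eqref{eqHJB} reads
\begin{equation}
\label{eqregla}
\ph^\la_{iS}=k_i+a_iw_i-\mu,\qquad \ph^\la_{iI}=k_i+1-r_iw_i-\mu.
\end{equation}
Since $\ph^\la_{iI}-\ph^\la_{iS}=\la(w_i-w)$ and $\min_i\ph^\la_{i\sigma}=0$, we get
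\begin{equation}
\label{eqscalar}
w_i=\frac{\la w+1}{\la+a_i+r_i},\qquad \min_i(k_i+a_iw_i)=\mu=\min_j(k_j+1-r_jw_j).
\end{equation}
(For a fixed strategy the first relation appears in \cite{KM}.) The first minimum is strictly increasing in $w$ and the second
is strictly decreasing. So they agree at exactly one point,
\[
w=\De^\la=\max_i\min_jw^\la_{ij},
\]
where $w^\la_{ij}$ is the root of the linear equation $k_i+a_iw_i=k_j+1-r_jw_j$. Conversely, define $w_i$, $\mu$, $\ph^\la$ from
this $w$ by \eqref{eqscalar} and \eqref{eqregla}. Then $g(iS)=\ph^\la_{iS}/\la$, $g(iI)=w+\ph^\la_{iI}/\la$ solves \eqref{eqHJB}.

The roots $w^\la_{ij}$ are smooth functions of $a=(a_i)$ and $1/\la$, up to $1/\la=0$. There we obtain
\[
w_{ij}=\frac{1+k_j-k_i}{a_i+r_j},\qquad \De=\max_i\min_jw_{ij}.
\]
The number $\De$ is the value of a cure. It is the root of
\begin{equation}
\label{eqDelta}
\min_i(k_i+a_i\De)=\min_j(k_j+1-r_j\De).
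\end{equation}
Hence $\De$ is positive and non-increasing in each $a_i$, and it strictly decreases when all $a_i$ increase. In particular,
$c\le\De(x)\le\De_0$. With $\mu$ the common value in \eqref{eqDelta}, define the {\it regrets}
\[
\ph_{iS}=k_i+a_i\De-\mu,\qquad\ph_{jI}=k_j+1-r_j\De-\mu,\qquad R(x)=\sum_{i,\sigma}x_{i\sigma}\ph_{i\sigma}(x).
\]

\begin{prop}
\label{propHJB}
(1) Equation \eqref{eqHJB} has a unique solution, up to adding a constant to $g$. The functions $\ph^\la_{i\sigma}$ depend on $x$ only through
$a(x)$, are Lipschitz in $a$ uniformly in $\la\ge1$, and equal $\ph_{i\sigma}+O(1/\la)$. For large $\la$ we have $u_I(x)\in J$ for all $x$.

(2) Let $\la$ be large and $r_j<r_{j'}$. If one infected computer is moved from its grade to a higher one, then
$\ph^\la_{jI}-\ph^\la_{j'I}$ increases by at least $c/N$.
\end{prop}

\begin{proof}
Part (1) follows from the formulas above. In (2) every $a_i$ decreases by an amount between $c/N$ and $C/N$. Along the segment joining
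the two values of $a$, the derivative of $\De^\la$ coincides almost everywhere with that of some $w^\la_{ij}$ equal to $\De^\la$.
This derivative is $-\De\dot a_i/(a_i+r_j)+O(|\dot a|/\la)$. So $\De^\la$ increases by at least $c/N$. By \eqref{eqscalar},
$\ph^\la_{jI}-\ph^\la_{j'I}$ differs from $(r_{j'}-r_j)\De^\la$ by a function with Lipschitz constant $O(1/\la)$.
\end{proof}

\begin{remark}
In \cite{KB} two solutions of \eqref{eqHJB} with different $\mu$ are allowed for, and players are told to use the better one.
By (1) this situation never occurs.
\end{remark}

The stationary solutions for instantaneous execution form the compact set
\[
\EC=\{x:R(x)=0,\ b(x)=0\}.
\]
Call $x^*\in\EC$ {\it strict} if both minima in \eqref{eqDelta} are attained at a single pair $(i,j)$. Its level $y^*$ is then a root of
\[
Q_{ij}(y)=(1-y)(h_i+\be_{ji}y)-r_jy.
\]
This polynomial is concave with $Q_{ij}(0)>0>Q_{ij}(1)$, so it has one root in $(0,1)$, where its derivative is negative.

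\begin{prop}
\label{propstat}
Stationary solutions exist for every $\la$, and their limit points as $\la\to\infty$ lie in $\EC$. Each strict $x^*\in\EC$ has a closed
neighborhood $O$ with the following properties for all large $\la$. Only one strategy is optimal in $O$. There is exactly one stationary
solution $x^\la$ in $O$. It is pure and asymptotically stable, $x^\la=x^*+O(1/\la)$, and no other solution of \eqref{eqkin} with
this strategy stays in $O$ for all positive and negative times.
\end{prop}

\begin{proof}
Existence follows from Kakutani's theorem. At a stationary solution $b=0$. If $\ph^\la_{i\sigma}>0$, nobody switches into
the state $i\sigma$ and everybody leaves it at rate $\la$, so $x_{i\sigma}\le C/\la$. This gives $R=O(1/\la)$.

Near a strict $x^*$ only $(i,j)$ is optimal. Take as coordinates $y$ and the vector $\xi$ of all frequencies other than $x_{iS},x_{jI}$.
Then \eqref{eqkin} has the form $\dot y=b(y,\xi)$, $\dot\xi=-\la\xi+v(y,\xi)$, with $b(y,0)=Q_{ij}(y)$ and a polynomial $v$ independent of $\la$.
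A fixed point exists by Brouwer's theorem, and it satisfies $\xi=O(1/\la)$, $y=y^*+O(1/\la)$. In a small convex neighborhood of $x^*$ we have
$\partial b/\partial y\le-c$. There the flow contracts the norm $|y|+C|\xi|/\la$ at an exponential rate, if first $C$ and then $\la$ is large.
\end{proof}

\section{Analysis of the limiting dynamics}
\label{secrelay}

As $w$ grows, the minimizers of $k_j-r_jw$ have larger recovery rates. So there are numbers $0=\om_0<\om_1\le\dots\le\om_n=\De_0$ such
that, for $w\in(0,\De_0]$, grade $l$ contains a minimizer exactly when $\om_{l-1}\le w\le\om_l$. Let $\De_l(y)$, $y\ge0$, be the value of $\De$ for
$a_i=h_i+\be_{li}y$. It decreases strictly from $\De_0$ to $0$. For $1\le l<n$ define $A_l$ and $B_l$ by
\[
\De_l(A_l)=\om_l=\De_{l+1}(B_l),
\]
and put $A_n=0$, $B_0=\infty$. If all infected computers use grade $l$, then this grade is optimal for them exactly at the levels in
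\[
I_l=[A_l,B_{l-1}]\cap[0,1].
\]
We call $I_l$ the $l$th {\it branch} and write its points as $(y,l)$.

For $y\in I_l$ let $K_l(y)$ be the set of states $x$ of level $y$ with $R(x)=0$ in which all infected computers use grade $l$. It is convex,
and $b$ is linear on it. Call $(i,j)$ {\it active} at $(y,l)$ if $j$ has grade $l$ and $(i,j)$ attains the minima in \eqref{eqDelta} for
$a_i=h_i+\be_{li}y$. The {\it drift}
\[
G_l(y)=b(K_l(y))
\]
is the convex hull of the values $Q_{ij}(y)$ of the active pairs. Both $K_l$ and $G_l$ have closed graphs. A point with several active pairs is a
{\it tie}. A point with $0\in G_l(y)$, that is, with $K_l(y)\cap\EC\ne\emptyset$, is a {\it rest point}. From now on we assume the following non-degeneracy condition.

\medskip
\noindent{\bf (N)} {\it The numbers $\om_1,\dots,\om_n$ are distinct. The numbers $A_l$, $B_l$ $(1\le l<n)$ and $1$ are distinct.
Each branch has finitely many ties. At each tie exactly two pairs are active, and its level is none of $A_l$, $B_l$ $(1\le l<n)$.}

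\begin{remark}
Condition (N) is generic. An optimal pair $(i,j)$ on branch $l$ imposes the linear equation $(h_i+r_j)\De+\be_{li}y\De=1+k_j-k_i$ on the two
unknowns $\De$ and $y\De$. A tie or an end of the branch imposes one more. A further coincidence on the same branch, or a dependence between
the equations, forces a non-trivial polynomial relation among the parameters. Coincidences between different branches, or with $1$, are removed by rescaling
the rows of $\be$, since multiplying row $l$ by a constant divides all special levels of branch $l$ by that constant.
\end{remark}

Under (N) we have $0<A_l<B_l$ for $l<n$, so consecutive intervals $[A_l,B_{l-1}]$ overlap. At a tie in the interior of a branch, the active pair changes from one of the two pairs to
the other. Indeed, $\De_l$ is strictly monotone, and the equation $w_{ij}=w_{i'j}$ is linear in $y$ after clearing denominators.
So at such a tie $G_l$ is the interval between its one-sided limits. There are finitely many rest points.

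The ends of the branches that lie in $(0,1)$ are called {\it folds}, and their levels are the {\it fold levels}. Each fold {\it leads} to a point of the
same level on another branch:
\begin{equation}
\label{eqlead}
\begin{aligned}
(B_{l-1},l)&\to(B_{l-1},l'),& l'&=\max\{m<l:B_{m-1}>B_{l-1}\},\\
(A_l,l)&\to(A_l,l'),& l'&=\min\{m>l:A_m<A_l\}.
\end{aligned}
\end{equation}
The new point is interior to $I_{l'}$. In the first case $A_{l'}<B_{l'}\le B_{l-1}<B_{l'-1}$, and in the second
$A_{l'}<A_l\le A_{l'-1}<B_{l'-1}$.

A {\it relay trajectory} is a pair consisting of a Lipschitz function $y(t)$ and a right-continuous step function $\ell(t)$ such that
\[
y(t)\in I_{\ell(t)},\qquad \dot y(t)\in G_{\ell(t)}(y(t))\ \text{ a.e.},
\]
and $(y,\ell)$ jumps only as in \eqref{eqlead}.

Let a fold $f$ lead to $(z,l)$. If $G_l>0$ on the closed interval from $z$ to the upper end of $I_l$, that end is a fold, and we call it the
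{\it successor} of $f$. If $G_l<0$ on the closed interval from the lower end to $z$, the successor is the lower end. Otherwise $f$ has no
successor. (An inequality for $G_l$ refers to all its values.) A {\it cycle} is a periodic orbit of the successor map, together with the segments of branches
that join its folds. There are at most $2n-2$ folds, so the cycles are found by checking the signs of finitely many quadratic polynomials on explicit intervals.

\begin{prop}
\label{proprelay}
A relay trajectory that reaches a cycle runs around it forever. This motion is periodic and unique up to a shift of time. Before reaching a cycle
(if it ever does) a relay trajectory makes at most $2n-2$ jumps. During that period, the times at which it is farther than $\eta$ from all rest points
of its current branch form at most $C$ intervals, whose total length is bounded by a constant $C(\eta)$.
\end{prop}

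\begin{proof}
Near a point with $0\notin G_l(y)$ the drift has constant sign and is bounded away from zero. So during one stay on a branch such a point is passed at
most once, and at a speed bounded below when it is $\eta$ away from the rest points. If $f$ has a successor, then after a jump through $f$ the trajectory is
determined by $dt=dy/G_l(y)$ until it reaches the successor. There it can neither stay nor turn back, so it jumps. This proves the claims about cycles.

Conversely, suppose that the jump through $f$ is followed by a jump through, say, the upper end of $I_l$. The ties divide the interval from $z$ to this
end into closed intervals of positive length. The trajectory crosses each of them upwards while solving an equation $\dot y=Q_{ij}(y)$. A zero of $Q_{ij}$ can be neither
reached nor left in finite time, so $Q_{ij}>0$ on the closed interval. Hence $G_l>0$ also at the ties, and this end is the successor of $f$.
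Thus a fold used twice belongs to a cycle. This bounds the number of jumps, and the last claim follows from the first observation of the proof.
\end{proof}

\section{Analysis of the fast switching}
\label{secfast}

Let $\la$ be large. Call the grade of $u_I(x)$ the {\it target} at $x$. Let $\nu(x)$ be the fraction of computers that are infected and use a system outside the
target. A switch of one of them is a {\it regrading}, so regradings occur at rate $\la N\nu$. Only regradings and epidemic events change the rates $a_i$.

\begin{prop}
\label{propcount}
Let $Y$ be the number of regradings in $[0,T]$, and let $Z$ be $N$ plus the number of epidemic events in $[0,T]$. Then $Y\le CZ$ on every path. Moreover,
\begin{equation}
\label{eqmean}
\E\int_0^T\big(\nu(X_t)+R(X_t)\big)dt\le\frac{C(1+T)}\la.
\end{equation}
\end{prop}

\begin{proof}
Let $Y_l^{in}$ and $Y_l^{out}$ count the regradings into and out of grade $l$. Let $Y_0$ count the regradings out of the systems not in $J$.
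Counting the infected computers in each class gives $Y_0\le Z$ and $Y_l^{out}\le Y_l^{in}+Z$. We prove $Y_l^{in}\le CZ$ by downward induction on $l$.

Assume this for all grades above $l$. Then at most $CZ$ regradings involve a grade above $l$ or a system outside $J$. It remains to count the regradings
into $l$ from lower grades. There are none if $l=1$. For $l>1$ put
\[
\Psi=\min_{{\rm grade}(j)<l}\ph^\la_{jI}-\min_{{\rm grade}(j)\ge l}\ph^\la_{jI}.
\]
We have $\Psi\ge0$ when the target is $l$ and $\Psi\le0$ when the target is below $l$. By Proposition \ref{propHJB}(2), each regrading that we
are counting increases $\Psi_+=\max(\Psi,0)$ by at least $c/N$. A regrading into a grade below $l$ starts from $\Psi_+=0$ and cannot decrease it.
At most $CZ$ other events change $\Psi$, each by at most $C/N$. As $\Psi_+$ is bounded and $Z\ge N$, the induction step follows.

Now $\la N\,\E\int_0^T\nu\,dt=\E Y\le CN(1+T)$. Let $R^\la=\sum x_{i\sigma}\ph^\la_{i\sigma}$. An executed decision removes the regret of the player concerned.
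It changes the regrets of the others only if it is a regrading, and then by $O(1/N)$. So $LR^\la\le-\la R^\la+C\la\nu+C$.
Dynkin's formula and $R=R^\la+O(1/\la)$ give \eqref{eqmean}.
\end{proof}

Fix a small $\ep>0$. Call a time $t$ {\it regular} if $\nu(X_t)\le\ep$. Let the {\it label} $\ell_t$ be the target at the most recent regular time.
Before the first regular time $t_0$ the label keeps an arbitrary initial value.

\begin{prop}
\label{propstruct}
For every small $\ep>0$ and every $M>0$ there is $\tau\in(0,\ep)$ with the following property. For any $T\ge1$, all large $N$ and $\la$, and any initial state,
with probability at least $1-e^{-MN}$ the irregular times in $[0,T]$ have measure less than $\tau$, and for all $t\in(t_0,T]$:

(a) $y_t$ is within $C\ep$ of $I_{\ell_t}$;

(b) if the label jumps from $l$ to $l'$ at time $t$, then some fold $(z,l)$ with $|y_t-z|\le C\ep$ leads to $(z,l')$;

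(c) if $t\ge2\tau$ and $y_t$ is farther than $C\ep$ from all fold levels, then $R(X_t)\le C\ep$, and at most $2\ep N$ infected computers use a system outside grade $\ell_t$.
\end{prop}

\begin{proof}
{\it Step 1. A good event.} Consider the following requirements on $[0,T]$.
\begin{itemize}
\item[(i)] Each interval of length $2\tau$ contains at most $\ep N$ epidemic events.
\item[(ii)] In each interval of length $\tau$ all but at most $\ep N$ clocks ring.
\item[(iii)] $\int_0^T\nu(X_t)\,dt<\ep\tau$.
\end{itemize}
Epidemic events have rate at most $CN$. So an interval $[k\tau,(k+3)\tau]$ contains more than $\ep N$ of them with probability at most $(C\tau/\ep)^{\ep N}$.
Choose $\tau$ so that this is at most $e^{-(M+1)N}$. In an interval $[k\tau/2,(k+1)\tau/2]$ more than $\ep N$ clocks are silent with probability at most
$2^Ne^{-\la\tau\ep N/2}$. The number of these intervals does not depend on $N$ or $\la$.

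Under (i), Proposition \ref{propcount} gives $Y\le C'N$, with $C'$ independent of $N$ and $\la$. The exponential martingale of the counting process of regradings gives
\[
\E\exp\Big(-Y+(1-e^{-1})\la N\int_0^T\nu(X_t)\,dt\Big)\le1.
\]
So (i) holds and (iii) fails with probability at most $\exp(C'N-\la N\ep\tau/2)$. Altogether (i)--(iii) hold with probability at least $1-e^{-MN}$ for large $N,\la$.
The rest of the proof is deterministic. By (iii) the irregular times have measure less than $\tau$.

{\it Step 2. Regular times.} Let $s$ be regular with target $l$. The positivity of $\be$ and the monotonicity of $\De$ give
\[
\De_l(y_s+C\ep)\le\De(X_s)\le\De_l((y_s-\ep)_+).
\]
Also $\De(X_s)$ is within $O(1/\la)$ of $[\om_{l-1},\om_l]$. Hence, for large $\la$,
\begin{equation}
\label{eqregular}
A_l-C\ep\le y_s\le B_{l-1}+C\ep.
\end{equation}
Together with (i) this proves (a).

{\it Step 3. Barriers.} For $s$ and $l$ as in Step 2 and a suitable constant $C_1$, we claim that throughout $[s,s+2\tau]\cap[0,T]$
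\begin{equation}
\label{eqbarrier}
\begin{aligned}
&\text{the target is above $m$, if $1\le m<l$ and $y_s<B_m-C_1\ep$;}\\
&\text{the target is at most $m$, if $l\le m<n$ and $y_s>A_m+C_1\ep$.}
\end{aligned}
\end{equation}
For the first claim we use induction over the jumps of $X$. As long as the target has been above $m$, the fraction of computers that are infected and not in a grade above $m$
can have grown only through infections. So it is at most $2\ep$, and the level is at most $y_s+\ep$. By (G),
\[
a_i\le h_i+\be_{m+1,i}(y_s+C\ep)\quad\text{for all }i.
\]
If $C_1\ge C+1$, then $\De\ge\De_{m+1}(B_m-\ep)>\om_m$, and for large $\la$ the target is still above $m$. For the second claim the same induction gives
$a_i\ge h_i+\be_{mi}(y_s-3\ep)$, and so $\De\le\De_m(A_m+\ep)<\om_m$ if $C_1\ge4$.

{\it Step 4. Jumps of the label.} Let the label jump from $l$ to $l'<l$ at time $t>t_0$. Then $t$ is regular with target $l'$, and there is a regular $s\in[t-\tau,t)$ with target $l$.
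By \eqref{eqbarrier}, $y_s\ge B_m-C\ep$ for $l'\le m<l$. By \eqref{eqregular} at $s$ and $t$, $y_s\le\min(B_{l-1},B_{l'-1})+C\ep$.
So $|y_t-B_{l-1}|\le C\ep$. For small $\ep$, condition (N) now gives $B_{l-1}<1$, $B_{l'-1}>B_{l-1}$, and $B_m\le B_{l-1}$ for $l'\le m<l$.
This is the first line of \eqref{eqlead}. The case $l'>l$ gives the second line in the same way.

{\it Step 5. Regrets.} Let $t$ be as in (c), and take a regular $s\in[t-2\tau,t-\tau]$, with target $l$. By \eqref{eqregular} and \eqref{eqbarrier} with $m=l-1$ and $m=l$,
the target is $l$ throughout $[s,t]$. So $\nu\le2\ep$ there, and $a$ varies by at most $C\ep$. Hence every choice executed during $[s,t]$ has regret at most $C\ep+C/\la$ at time $t$.
By (i) and (ii), all but $2\ep N$ players have executed a choice in $[t-\tau,t]$ and had no epidemic event in that interval. This proves (c).
\end{proof}

Given a sequence of pairs $N,\la\to\infty$, we shall always let $\ep\to0$ and $M\to\infty$ so slowly that Proposition \ref{propstruct} applies for each fixed $T$.

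\begin{prop}
\label{proplimit}
Fix $T$ and let $N,\la\to\infty$, with arbitrary initial states. There are events of probability tending to $1$ with the following property. Every sequence of paths taken from
these events has a subsequence along which, for some relay trajectory $(y,\ell)$ on $[0,T]$,
\[
y_t\to y(t)\ \text{uniformly},\qquad \ell_t\to\ell(t)\ \text{ and }\ {\rm dist}\big(X_t,K_{\ell(t)}(y(t))\big)\to0\ \text{ a.e.}
\]
If $X_0$ converges to a point of $K_l(z)$ and $z$ is not a fold level, one can arrange that $\ell(0)=l$.
\end{prop}

\begin{proof}
The martingale $y_t-y_0-\int_0^tb(X_s)ds$ has variance at most $CT/N$. Take the event of Proposition \ref{propstruct}, and require in addition that the supremum of this martingale and
$\int_0^TR\,dt$ be bounded by a sequence tending to zero slowly. By Doob's inequality and \eqref{eqmean}, the probability tends to $1$.

Along a subsequence $y_t$ converges uniformly to a Lipschitz function. By (b), the level moves by at least $c$ between consecutive jumps of the label after $t_0$. So the number of jumps is bounded
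and their times stay apart, and we may assume that they converge. Properties (a) and (b) pass to the limit. Along a further subsequence, almost every $t$ is eventually regular and
satisfies $R(X_t)\to0$. For such $t$, other than the jump times, all limit points of $X_t$ lie in $K_{\ell(t)}(y(t))$. So all limit points of $b(X_t)$ lie in the interval $G_{\ell(t)}(y(t))$.
The weak limit $\dot y$ of $b(X_t)$ lies in this interval as well. For the last claim let $\ep\to0$ so slowly that $t_0=0$.
\end{proof}

\section{Analysis of the invariant distributions}
\label{secinv}

On each branch let $V_l$ be a continuous function that satisfies, away from the ties,
\begin{equation}
\label{eqV}
V_l'(y)=\log\frac{(1-y)(h_i+\be_{li}y)}{r_jy},\qquad (i,j)\text{ active at }(y,l).
\end{equation}
It increases where the drift is positive and decreases where it is negative. We combine these functions into functions $W_l$ on $I_l$, which will give the
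exponential order of the probability of $(y,l)$.

If $I_n=[0,1]$, which is always so for $n=1$, put $W_n=V_n$ and $W_l=-\infty$ for $l<n$.

Otherwise every non-empty branch has a fold. For $y\in I_l$ let $m_-(y)$ be the minimum of $V_l$ between the lower end of $I_l$ and $y$, and let $m_+(y)$ be its minimum between $y$ and the upper end.
If an end is not a fold, set the corresponding function to $-\infty$. For a fold $f$ leading to $(z,l)$, define the costs of passing to the upper fold $f^+$ and the lower fold $f^-$ of $I_l$, when they exist, by
\[
{\rm cost}(f,f^\pm)=\big(m_\mp(z)-m_\pm(z)\big)_+.
\]
All other passages have infinite cost. An $f$-{\it tree} assigns one outgoing arrow to each fold other than $f$, so that the arrows lead from every fold to $f$. Let $\theta(f)\in[0,\infty]$ be the least
total cost of an $f$-tree. For $y\in I_l$ write $m_1=m_-(y\wedge z)$, $m_2=m_+(y\vee z)$, and let $m_0$ be the minimum of $V_l$ between $y$ and $z$. Put
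\begin{equation}
\label{eqW}
\begin{gathered}
\gamma_f(y)=V_l(y)-\max(m_1,m_2)-\big(\min(m_1,m_2)-m_0\big)_+,\\
W_l(y)=\max\{\gamma_f(y)-\theta(f):f\text{ leads to branch }l\},
\end{gathered}
\end{equation}
with $\max\emptyset=-\infty$. Taking lower folds repeatedly brings one to branch $n$. So the upper fold of $I_n$ can be reached from every fold at finite cost, and
$W^*=\max_{l,y}W_l(y)$ is finite.

Let $N,\la\to\infty$, and for each pair let $\pi$ be any invariant distribution of $X$. Call the pair formed by the previous and the current value of the label the {\it mark}. The state and the mark
together form a finite Markov chain, and we take a stationary version of it in which $X_0$ has law $\pi$. A quantity is {\it negligible} if it is $O(e^{-KN})$ for every $K$.

\begin{prop}
\label{propinv}
Extend $W_l$ by constants to the $C\ep$-neighborhood of $I_l$, and by $-\infty$ beyond it. Then, uniformly in the levels $y\in\{0,1/N,\dots,1\}$ and up to a negligible term,
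\[
\P(y_0=y,\ \ell_0=l)\le\exp N\big(W_l(y)-W^*+o(1)\big).
\]
The reverse inequality holds uniformly on compact subsets of the interior of $I_l$.
\end{prop}

\begin{proof}
{\it Step 1. Exceptional events.} By Proposition \ref{propstruct} with $T=2$ and by stationarity, the conclusions of (a) and (c) fail at a given time with negligible probability.
The mean number per unit time of label jumps that violate (b) is also negligible. Indeed, by \eqref{eqregular} a regular state with target below $n$ has level above $2\ep$. So an epidemic event or a regrading
must occur between two regular times with different targets. Thus there are at most $CZ$ label jumps in $[0,2]$. Since $\E Z^2\le CN^2$, the claim follows from the Cauchy--Schwarz inequality
applied to the jumps in $[1,2]$.

{\it Step 2. A birth-and-death equation.} Fix a mark with current label $l$, and let $p(y)$ be the stationary probability of having this mark and level $y$. Let $\bar b^\pm(y)$ be the conditional
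expectation of $b^\pm(X)$ given this mark, this level, and the validity of (c). If this condition has probability zero, use the value of $b^\pm$ at any state of level $y$, taken in $K_l(y)$ when $y\in I_l$.
The ratios $\bar b^+(y)/(1-y)$ and $\bar b^-(y)/y$ lie between $c$ and $C$. By (c) they converge to $h_i+\be_{li}y$ and $r_j$, with $(i,j)$ active, locally uniformly in the interior of $I_l$
away from ties and fold levels. Write $y^\pm=y\pm1/N$ and define $\rho$ by $\rho(y)\bar b^+(y)=\rho(y^+)\bar b^-(y^+)$. With a suitable normalization,
\begin{equation}
\label{eqrho}
\rho(y)=\exp N(V_l(y)+o(1))
\end{equation}
uniformly on the $O(\ep)$-neighborhood of $I_l$, where $V_l$ is extended by constants.

Let $s^{in}(y)$ and $s^{out}(y)$ be the stationary rates at which the mark is acquired and lost at level $y$. If the level and the mark change together, we regard the level as changing first.
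Both rates have the same sum over $y$, which we denote by $\Lambda$. Since switches do not change the level, stationarity gives, up to a negligible error,
\begin{equation}
\label{eqbalance}
N\big[\bar b^+(y^-)p(y^-)+\bar b^-(y^+)p(y^+)-(\bar b^+(y)+\bar b^-(y))p(y)\big]=s^{out}(y)-s^{in}(y).
\end{equation}
This is the balance equation of a birth-and-death chain with sources and sinks. No Markov property of $y_t$ is needed for it.

{\it Step 3. Occupation of a branch.} In Steps 3--5 we assume $I_n\ne[0,1]$. Put
\[
H(y',y'')=\sum_{y'\le z<y''}\frac1{N\bar b^+(z)\rho(z)}.
\]
By \eqref{eqrho}, $H(y',y'')=\exp N(-\min_{[y',y'']}V_l+o(1))$ for $y'<y''$. The birth-and-death chain killed at $y'$ and $y''$ has the Green function
\[
\GC(z,y)=\rho(y)\frac{H(y',z\wedge y)\,H(z\vee y,y'')}{H(y',y'')}.
\]
At an end of $I_l$ that is not a fold we do not kill, and then the corresponding factor and the denominator are omitted. In all cases $\GC\le e^{CN}$. Multiplying \eqref{eqbalance} by $\GC$
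and summing shows that, for $y'<y<y''$ and up to a negligible error,
\[
p(y)=\sum_z\big(s^{in}(z)-s^{out}(z)\big)\GC(z,y)+c'p(y')+c''p(y''),\qquad 0\le c',c''\le e^{CN}.
\]
First place the killing points just outside the $C\ep$-neighborhood of $I_l$. Then $p(y')$ and $p(y'')$ are negligible by (a), and dropping $s^{out}$ gives an upper bound. Next place them inside $I_l$,
just over $C\ep$ from its folds. Then $s^{out}$ is negligible between them by (b), and dropping the boundary terms gives a lower bound.

If the mark does not correspond to a jump \eqref{eqlead}, then $s^{in}$ is negligible, and so is $p$. Otherwise it corresponds to a unique fold $f$, and $s^{in}$ is negligible except within
$C\ep$ of the level $z$ of $f$. The exponential order of $\GC(z,y)$ is $\gamma_f(y)$. Adding the index $f$, we obtain
\begin{equation}
\label{eqocc}
p_f(y)=\Lambda_f\exp N(\gamma_f(y)+o(1))+\text{negligible}.
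\end{equation}
The upper bound holds uniformly, with $\gamma_f$ extended in the same way as $W_l$. The lower bound holds on compact subsets of the interior of $I_l$.

{\it Step 4. Exits.} Let $\Lambda_{ff'}$ be the stationary rate at which the mark $f$ is replaced by $f'$. If $I_l$ has one fold $f'$, then $\Lambda_{ff'}-\Lambda_f$ is negligible. Suppose that it has two.
With $y'$ the outer killing point, the function $H(y',\cdot)$ is harmonic for the birth-and-death chain. Summing \eqref{eqbalance} against it and using (b), we get, up to negligible errors,
\[
\Lambda_{ff^-}+\Lambda_{ff^+}=\Lambda_f,\qquad\Lambda_{ff^-}H^-+\Lambda_{ff^+}H^+=\Lambda_fH^0.
\]
Here $H^-,H^0,H^+$ are averages of $H(y',\cdot)$ over levels within $C\ep$ of the lower end, of $z$, and of the upper end. So
$H^0-H^-=\exp N(-m_-(z)+o(1))$ and $H^+-H^0=\exp N(-m_+(z)+o(1))$. Solving the two equations, we find in all cases
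\[
\Lambda_{ff'}=\Lambda_fP_{ff'}+\text{negligible},\qquad P_{ff'}=\exp N(-{\rm cost}(f,f')+o(1)),
\]
where $P$ is exactly a stochastic matrix on the set of folds.

{\it Step 5. Weights of the folds.} Summing over $f$ shows that the vector $(\Lambda_f)$ is invariant under $P$ up to a negligible error. The chain $P$ reaches the upper fold of $I_n$ from any
fold in mean time at most $e^{CN}$. Hence $(\Lambda_f)$ differs negligibly from a multiple of its unique invariant law. By the Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW}, this law gives
$f$ a weight proportional to the sum, over all $f$-trees, of the product of the entries of $P$ along the arrows. (The theorem extends by continuity from irreducible chains to chains with one closed class.)
So $\Lambda_f=\Lambda^*\exp N(-\theta(f)+o(1))$ up to a negligible term, with a common factor $\Lambda^*$. Substitute this in \eqref{eqocc}. As the total probability is $1$, we get
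$\Lambda^*=\exp N(-W^*+o(1))$, and the proposition follows.

{\it Step 6. The case $I_n=[0,1]$.} By (b) the label leaves $n$ at a negligible rate. Let $q(y)$ be the probability of having level $y$ and a label other than $n$. The balance of the set of states
with such a label and level above $y$ gives
\[
c\,y^+q(y^+)\le C(1-y)q(y)+\text{negligible}.
\]
By (a), $q(0)$ is negligible, and hence so are all $q(y)$. Now apply Step 2 to the label $n$ in place of a mark. Both $s^{in}$ and $s^{out}$ are negligible, and therefore so is
$\bar b^+(y)p(y)-\bar b^-(y^+)p(y^+)$. Thus $p$ differs negligibly from a multiple of $\rho$, and \eqref{eqrho} completes the proof.
\end{proof}

\section{Long-time behavior of the myopic evolution}
\label{secmain}

We measure the distance of the evolution from the stationary solutions by
\[
D_t=\min_{x\in\EC}\Big(\sup_{t\le s\le t+1}|y_s-y(x)|+\Big|\int_t^{t+1}X_s\,ds-x\Big|\Big).
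\]
The time average is needed only for mixed solutions, near which the players may alternate rapidly between two equally good systems. If the expression in brackets is small for a strict $x$, then so is
$\int_t^{t+1}|X_s-x|\,ds$. Let $D^{cyc}_t$ be the least uniform distance on $[t,t+1]$ between $y_s$ and the level of a motion around a cycle, with $D_t^{cyc}=\infty$ if there are no cycles.
We say that the myopic evolution {\it settles} if
\[
\sup_{X_0}\frac1T\int_0^T\E D_t\,dt\to0\qquad\text{as }\min(N,\la,T)\to\infty.
\]
This is a precise form of the property expected in \cite{KB}.

\begin{theorem}
\label{thsettle}
Assume (G) and (N).

(1) As $\min(N,\la,T)\to\infty$,
\[
\sup_{X_0}\frac1T\int_0^T\E\min(D_t,D_t^{cyc})\,dt\to0.
\]

(2) Let $(z,l)$ lie on a cycle, with $z$ not a fold level, and let $X_0$ converge to a point of $K_l(z)$ as $N,\la\to\infty$. Then $y_t$ converges in probability, uniformly on bounded
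intervals, to the level of the periodic motion started at $(z,l)$.

(3) The myopic evolution settles if and only if there are no cycles.
\end{theorem}

\begin{proof}
(1) Fix $T_0$ and a small $\eta>0$. Take a sequence of paths converging on $[0,T_0+1]$ as in Proposition \ref{proplimit}. By Proposition \ref{proprelay}, for all $t$ outside a set of measure at most $C(\eta)$,
the limit spends the whole interval $[t,t+1]$ either on a cycle, or on one branch within $\eta$ of one rest point $(y^*,l)$. In the first case $D_t^{cyc}\to0$.

In the second case write $o_\eta(1)$ for quantities that tend to zero with $\eta$, uniformly in the trajectory and in $T_0$. Since $K_l$ has a closed graph, $X_s$ is asymptotically within $o_\eta(1)$ of
$K_l(y^*)$ for almost all $s\in[t,t+1]$. This set is convex and $b$ is linear on it. So the average $\bar X$ of $X_s$ is asymptotically within $o_\eta(1)$ of it, and
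\[
b(\bar X)=y(t+1)-y(t)+o_\eta(1)=o_\eta(1).
\]
By compactness $\bar X$ is within $o_\eta(1)$ of $K_l(y^*)\cap\EC$, so $\limsup D_t=o_\eta(1)$. As $D_t$ is bounded,
\[
\limsup_{N,\la\to\infty}\ \sup_{X_0}\frac1{T_0}\int_0^{T_0}\E\min(D_t,D_t^{cyc})\,dt\le o_\eta(1)+\frac{C(\eta)}{T_0}.
\]
By the Markov property the same bound holds, up to $CT_0/T$, for the mean over $[0,T]$, uniformly in $T\ge T_0$. Choose $\eta$ small and then $T_0$ large.

(2) follows from Propositions \ref{proplimit} and \ref{proprelay}.

(3) If there are no cycles, use (1). Along a cycle the level oscillates by at least some $c>0$ in every unit interval. So by (2) the mean of $\E D_t$ stays bounded away from zero
if $T\to\infty$ sufficiently slowly compared with $N$ and $\la$.
\end{proof}

For fixed $N$ and $\la$ the law of $X_t$ converges, as $t\to\infty$, to an invariant distribution. The next result therefore describes the long run from every initial state. Put
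\[
W(y)=\max\{W_l(y):y\in I_l\},\qquad\Gamma^*=\{(y,l):W_l(y)=W^*\}.
\]

\begin{theorem}
\label{thselect}
Assume (G) and (N), and let $\pi$ be any invariant distribution of the myopic evolution.

(1) As $N,\la\to\infty$,
\[
\max_{z\in\{0,1/N,\dots,1\}}\Big|\frac1N\log\pi\{x:y(x)=z\}-\big(W(z)-W^*\big)\Big|\to0,
\]
and all limit points of $\pi$ are concentrated on the union of the sets $K_l(y)$ with $(y,l)\in\Gamma^*$.

(2) If $\Gamma^*$ is a single point $(y^*,l)$, it is a rest point. Suppose also that it is not a tie and that $y^*$ is not a fold level, so that $K_l(y^*)$ is a strict solution.
Then, for every sufficiently large fixed $\la$, $\pi$ converges as $N\to\infty$ to the point mass at the exact stationary solution $x^\la$ of Proposition \ref{propstat}.

(3) If $\Gamma^*$ is a cycle, then as $N,\la\to\infty$ the stationary process $y_t$ converges in law to the level of the periodic motion around it, with uniformly distributed phase.
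\end{theorem}

\begin{proof}
(1) Let $\pi(z)$ be the probability of level $z$. Proposition \ref{propinv} gives the convergence locally uniformly away from $0$, $1$ and the fold levels. The stationary flows between $z$ and $z^+$
are equal, so
\[
c\,\frac{1-z}{z^+}\le\frac{\pi(z^+)}{\pi(z)}\le C\,\frac{1-z}{z^+}.
\]
Hence the functions $N^{-1}\log\pi(z)$ are asymptotically equicontinuous. In particular the two one-sided limits of $W$ at a fold level agree. The value of $W$ there is the larger of them, so $W$ is
continuous and the convergence is uniform.

By Proposition \ref{propinv}, $(y_0,\ell_0)$ approaches $\Gamma^*$ in probability. By stationarity, Proposition \ref{propstruct} and \eqref{eqmean}, time $0$ is regular with probability tending to $1$,
and $\E R(X_0)\to0$. This proves the second claim.

(2), (3) Apply Proposition \ref{proplimit} to the stationary process. By what we have just seen, its events can be chosen so that the limiting relay trajectories lie in $\Gamma^*$.
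If $\Gamma^*$ is a point, they are constant, so it is a rest point. If $\Gamma^*$ is a cycle, they run around it. The limit law is invariant under shifts of time, so the phase is uniform.

Finally, let $K_l(y^*)=\{x^*\}$ be as in (2), and let $O$ be the neighborhood from Proposition \ref{propstat}. By Propositions \ref{propinv} and \ref{propstruct}(c),
$\limsup N^{-1}\log\pi(O^c)<0$ as $N,\la\to\infty$. So for each large fixed $\la$, every limit point of $\pi$ as $N\to\infty$ is carried by $O$. Passing to the limit in $\int LF\,d\pi=0$ for
smooth $F$ shows that it is invariant under the flow \eqref{eqkin} of the strategy optimal in $O$. By Proposition \ref{propstat} it is the point mass at $x^\la$.
\end{proof}

We now return to the four-state model under \eqref{eqKB}. Condition (G) holds with $n=1$ if $r_D=r_U$, or if $\be_{Di}=\be_{Ui}$ for $i=U,D$. It also holds whenever
$\be_{Di}<\be_{Ui}$ for $i=U,D$. If $n=2$, the grades are $U$ and $D$, in this order. With $\de=r_D-r_U$ we then have $\om_1=\ka/\de$, and equation \eqref{eqDelta} for $\De=\om_1$ reads
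\begin{equation}
\label{eqfoldfour}
\min(a_U,a_D+\de)=a_*,\qquad a_*=\de/\ka-r_U.
\end{equation}
So $A=A_1$ and $B=B_1$ are
\[
A=\max\Big(\frac{a_*-h_U}{\be_{UU}},\frac{a_*-\de-h_D}{\be_{UD}}\Big),\qquad
B=\max\Big(\frac{a_*-h_U}{\be_{DU}},\frac{a_*-\de-h_D}{\be_{DD}}\Big).
\]

\begin{theorem}
\label{thfour}
Consider the four-state model under \eqref{eqKB}, (G) and (N).

(1) The myopic evolution fails to settle if and only if
\begin{equation}
\label{eqcycle}
n=2,\qquad B<1,\qquad G_U<0<G_D\ \text{ on }[A,B].
\end{equation}

(2) It settles whenever $r_D-r_U\le h_U-h_D$ or $\be_{UU}\be_{DD}\le\be_{UD}\be_{DU}$.

(3) If $n=2$ and $B<1$, the functions in Theorem \ref{thselect} are
\[
\begin{aligned}
W_D(y)&=V_D(y)-\min_{[y\vee A,\,B]}V_D,&&0\le y\le B,\\
W_U(y)&=V_U(y)-\min_{[A,\,y\wedge B]}V_U,&&A\le y\le1.
\end{aligned}
\]
In all other cases $W=V_n$.
\end{theorem}

\begin{proof}
If $n=1$ or $B>1$, then $I_n=[0,1]$ and there is at most one fold, so there is no cycle. Otherwise the folds are $(A,U)\to(A,D)$ and $(B,D)\to(B,U)$. Each is the successor of the other exactly
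under \eqref{eqcycle}, and $\theta=0$ for both. This gives (1) and (3).

To prove (2), assume \eqref{eqcycle}. By \eqref{eqfoldfour}, the infection rate of the susceptible computers at a fold is $a_*$ if they choose $U$ and $a_*-\de$ if they choose $D$.
Since $A<B$ and $r_U<r_D$, the inequality $G_U(A)<G_D(B)$ forces them to choose $D$ at $(A,U)$ and $U$ at $(B,D)$. By (N) both preferences are strict, so
\[
h_U+\be_{DU}B=a_*<h_U+\be_{UU}A,\qquad h_D+\be_{UD}A=a_*-\de<h_D+\be_{DD}B.
\]
Hence $\be_{UD}\be_{DU}<\be_{UU}\be_{DD}$. Also $h_U-h_D+(\be_{DU}-\be_{DD})B<\de$, so $h_U-h_D<\de$ by \eqref{eqKB}.
\end{proof}

Each of the three simplifying assumptions used in \cite{KB} implies one of the two conditions in (2).

\begin{remark}
Theorem \ref{thselect} decides between coexisting stable solutions of the kind found in \cite{KB}. Take $r_U=r_D=h_D=1$, $h_U=2$ and all $\be_{ji}=1$. Infected computers are unprotected, and susceptible ones
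are defended when $y<z=1/\ka-3$. If $z$ lies between $y_1=(\sqrt5-1)/2$ and $y_2=\sqrt3-1$, there are strict solutions at both of these levels, and
\[
W(y_2)-W(y_1)=\int_{y_1}^{y_2}\log\frac{(1-y)(1+y+\1_{y>z})}y\,dy.
\]
This is strictly increasing in $\ka$, negative for $z=y_2$ and positive for $z=y_1$. So the long-run level jumps from $y_1$ to $y_2$ at a single critical price inside the range of coexistence.
The average cost $\mu=1-\De$ is always lower at $y_1$, so above this price the inefficient solution is selected.
\end{remark}

It remains to show that \eqref{eqcycle} occurs, and that a cycle can be selected in preference to a stable solution. Take
\begin{equation}
\label{eqexample}
\begin{gathered}
r_U=5,\quad r_D=9,\quad h_U=4,\quad h_D=\tfrac14,\quad\ka=\tfrac25,\\
\be_{UU}=6,\quad\be_{UD}=\be_{DU}=3,\quad\be_{DD}=\tfrac52.
\end{gathered}
\end{equation}
Conditions \eqref{eqKB} and (G) hold with strict inequalities. We have $\om_1=1/10<\De_0=4/37$, so $n=2$, and $a_*=5$, $A=1/4$, $B=1/3$.

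On the branch where infected computers use $j$, susceptible ones choose the system $i$ with the largest $w_{ij}$. On the branch $U$ we compare $w_{DU}=0.6/(5.25+3y)$ with $w_{UU}=1/(9+6y)$.
The first is always larger, so
\[
G_U(y)=(1-y)(\tfrac14+3y)-5y<0\qquad\text{on }[\tfrac14,1].
\]
On the branch $D$ we compare $w_{DD}=1/(9.25+2.5y)$ with $w_{UD}=1.4/(13+3y)$. The only tie is at $y=1/10$, and
\[
G_D(y)=
\begin{cases}
(1-y)(\frac14+\frac52y)-9y,&0\le y<\frac1{10},\\[2pt]
(1-y)(4+3y)-9y,&\frac1{10}<y\le\frac13.
\end{cases}
\]
The first polynomial vanishes at $y^*=(\sqrt{769}-27)/20\approx0.037$. The second is positive on $[1/10,1/3]$. So (N) and \eqref{eqcycle} hold. Moreover, $y^*$ is the only root of a polynomial $Q_{ij}$ at
which its pair is active, and it gives a strict solution in which everybody is defended. By Proposition \ref{propstat}, for large $\la$ there is exactly one pure stationary solution, and it is stable.

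By Theorem \ref{thfour}(3), $W_U=W_D=0$ on $[A,B]$ and $W_U<0$ on $(B,1]$. For $y<A$ we have $W_D(y)=V_D(y)-V_D(A)$. The ratio in \eqref{eqV} decreases in $y$ on each side of the tie. Its left limit at $1/10$ is $1/2$,
its value at $1/5$ is $92/45>2$, and it exceeds $1$ on $(1/10,1/3]$. So $V_D$ loses at most $\frac1{10}\log2$ on any subinterval of $[0,1/10]$. It then increases, gaining more than this on $[1/10,1/5]$. Hence $W_D<0$ on $[0,A)$,
and $\Gamma^*$ is the cycle. On the cycle $|b|$ is bounded away from zero, so the corresponding states are at a positive distance from $\EC$.

All these sign conditions are stable under small changes of the parameters. Theorem \ref{thselect} thus gives the following result.

\begin{theorem}
\label{thexample}
For all parameters of the four-state model in a neighborhood of \eqref{eqexample}, the following hold.

(1) For all large $\la$ the game has exactly one pure stationary solution. It is asymptotically stable, all computers are defended in it, and its level is below $1/20$.

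(2) There is $c>0$ such that
\[
\lim_{N,\la\to\infty}\ \inf_{X_0}\ \lim_{t\to\infty}\P\big(y_t>1/5,\ {\rm dist}(X_t,\EC)>c\big)=1.
\]
In particular, the evolution stays away from all stationary solutions, pure or mixed.

(3) Under any invariant distribution, $y_t$ converges in law as $N,\la\to\infty$ to a periodic oscillation between $A$ and $B$, with uniform phase and period
\[
\int_A^B\Big(\frac1{G_D(y)}-\frac1{G_U(y)}\Big)dy.
\]
\end{theorem}

\section{Discussion}

Under (G) and (N), and for fast execution, the question of \cite{KB} has a complete answer. The stationary solutions describe the myopic population from all initial states exactly when the successor map has no
periodic orbit, and the long-run regime maximizes $W$. Theorem \ref{thexample} shows that uniqueness and stability of a pure stationary solution do not suffice, even if the population starts at that solution.

Several problems remain. We have no result for moderate $\la$. Condition (G) is used in an essential way in Proposition \ref{propcount}, and we do not treat systems that cure faster but transmit more.
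Our players are myopic, so the cycles found here are not claimed to solve the forward-backward MFG problem. Finally, the effort of the herder was constant. The function $W$ depends on it explicitly through
the rates $h_i$, which makes it possible to study her best constant effort. It would be interesting to know how much more she can gain from short attacks that push the population over a fold.

\end{document}
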